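# Exact Risk-Averse Stopping with a Probabilistic Constraint Is PSPACE-Hard on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stopping of a lazy random walk on a finite undirected graph, under a bound on the probability that the total cost exceeds a threshold. When the expected cost is minimized, Palmer and Vladimirsky showed that two switching-times per vertex and one randomized decision describe an optimal policy. They suggested that their approach might extend to risk-sensitive objectives. We show that this structure is lost for exponential utility, however weak the risk aversion. For the same class of walks, every optimal policy may have to switch $2^m$ times at one vertex of a graph with $m^{O(1)}$ vertices. With data given in binary, finding the exactly optimal decision at a given vertex and time is PSPACE-hard. Optimal policies cannot always be stored in circuits of polynomial size, unless PSPACE $\subseteq$ P/poly. If edge weights are allowed, the decision problem is EXPTIME-complete.

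**Keywords** Optimal Stopping · Chance Constraint · Risk-Sensitive Control · Computational Complexity

**Mathematics Subject Classification** 60G40 · 90C40 · 68Q17

## 1 Introduction

A probabilistic constraint on the total cost makes optimal stopping decisions depend on time, and the number of relevant time steps can far exceed the number of states. Palmer and Vladimirsky [1] showed that this dependence is simple when the objective is the expected cost. There is an optimal policy that is *piecewise-monotonic*: at each vertex, the probability of stopping passes from 0 to 1 at most once in each of two time intervals. Their algorithm can therefore store a policy using a few numbers per vertex. In their conclusions they name risk-sensitive objectives as a possible extension.

Exponential utility is the natural candidate, since it also has stationary optimal policies when there is no constraint. Our goal is to show that the compact description of policies does not extend to it. We keep the walks, costs and constraint of [1], and change only the objective (§2). The Lagrangian relaxation carries over, and we use the constraint to tune its multiplier to a critical value (§3). At that value the Bellman equations can simulate a long computation.

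Theorem 4.1 gives the consequences: optimal policies with very many switches, PSPACE-hardness, and a conditional lower bound against every efficiently evaluated representation of optimal policies. In §5 we allow edge weights and prove EXPTIME-completeness. All of these results concern exactly optimal policies, with horizons that may be exponential in the input length. A three-vertex example in §6 isolates the reason that monotonicity fails, and §7 lists the remaining questions.

**Relation to prior work.** Unconstrained stopping with exponential utility is treated in [2,3], and general utilities in [4]. Han and Heo [5] give tractable sufficient conditions for a stopping rule to satisfy a chance constraint.

The closest lower bounds we know concern general Markov decision processes. Balaji et al. [6] proved that finding an optimal action is EXPTIME-complete when a finite horizon is given in binary. Haase and Kiefer [7] proved PSPACE-hardness for the probability of meeting a budget, and EXPTIME-completeness for Boolean combinations of budget conditions. These reductions use directed transitions and a controller who chooses among them. Here the controller can only stop, and the walk is reversible, so each connection between non-target vertices acts in both directions. In §4 the edges do not even have weights.

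We borrow several devices. Subtraction is removed by a common offset in [6], and by uniform inhibition in [8]. Symmetric neural networks were made to compute, using a clock and a hierarchy of weights, by Orponen [9] and by Šíma and Orponen [10]. Majority logic with a three-phase clock comes from Goto's parametron [11]. Our clock uses the iterated tent map, as in [12], and §5 encodes stacks in a Cantor set, as in [13]. The new steps are to obtain inhibition from the probabilistic constraint (Proposition 3.1) and to realize an arbitrary signed symmetric matrix by a walk on an unweighted graph (Lemma 4.1).

## 2 Risk-Averse Problem Formulation

Let $X=X_0\cup X_1$ be the vertices of a finite simple undirected graph, where each vertex of $X_1$ is joined by a path to the target set $X_0$. From $x\in X_1$ the walk $\Xi_t$ moves with probability $p(x)>0$ and otherwise stays in place. In an *unweighted* instance it moves to a uniformly chosen neighbor, which is the model of [1]. In a *weighted* instance it chooses an incident edge with probability proportional to the weight of that edge. We write $M(x,y)$ for the transition probabilities and $\Phi_0$ for the initial distribution.

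A policy specifies the probability $A(x,t)$ of stopping at $x$ at time $t$. The walk always stops on $X_0$. Stopping at time $\tau$ costs $\Upsilon=k\tau+\psi(\Xi_\tau)$, where $k>0$, $\psi>0$ on $X_1$, and $\psi=0$ on $X_0$. For $\theta>0$ we consider the following risk-averse version of the problem PCOS of [1].

**RPCOS** *Minimize $E[e^{\theta\Upsilon}]$ subject to $P(\Upsilon>\pi)\le\epsilon$.*

We use the multiplicative data
$$\beta=e^{\theta k},\qquad g=e^{\theta\psi},\qquad \Gamma=e^{\theta\pi},\qquad Y=\beta^\tau g(\Xi_\tau).$$
The problem is then to minimize $E[Y]$ subject to $P(Y>\Gamma)\le\epsilon$. An instance lists the graph and the rational numbers $M,\Phi_0,\beta,g,\Gamma,\epsilon$ in binary. Weak risk aversion corresponds to $\Gamma$ close to 1.

We call the event $Y>\Gamma$ a *failure* and let $\chi(x,t)$ be the indicator of $\beta^tg(x)>\Gamma$. As in [1], we set $T_0(x)=\lfloor(\pi-\psi(x))/k\rfloor$ and $T_1=\lfloor\pi/k\rfloor$. A piecewise-monotonic policy has $A(x,\cdot)$ nondecreasing on $[0,T_0(x)]$ and on $(T_0(x),T_1]$.

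**STOP** *Given an instance of RPCOS, a vertex $x$, and a time $t$ in binary, does some optimal policy have $A(x,t)=1$?*

Our lower bounds do not rely on ties or unreachable states. We say that a number $z$ *dictates the decision* at $(x,t)$ if every optimal policy reaches $(x,t)$ with positive probability, has $A(x,t)=0$ if $z>0$, and has $A(x,t)=1$ if $z<0$.

Throughout, $z^+$ is the coordinatewise positive part, $\|\cdot\|$ is the maximum norm or its operator norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\mathbf 1$ is the all-ones vector.

## 3 Optimality Criteria

### 3.1 Unconstrained Problem

Consider the functions $U$ with $U=1$ on $X_0$ and $U\le\min\{g,\beta MU\}$ on $X_1$. This family contains the constant 1 and is closed under pointwise suprema. Its largest member can be found by linear programming and satisfies
$$U=\min\{g,\beta MU\}\quad\text{on }X_1. \tag{1}$$

This $U$ is the unconstrained value. Indeed, $\beta^{t\wedge\tau}U(\Xi_{t\wedge\tau})$ is a submartingale under every policy, so dominated convergence gives $U(x)\le E_x[Y]$ whenever the latter is finite. Under the policy that stops where $U=g$ it is a martingale, and Fatou's lemma gives the reverse inequality.

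### 3.2 Lagrangian Relaxation

For $\lambda\ge0$, let $V(x,t)$ be the least value of $E[Y]+\lambda P(Y>\Gamma)$ starting from $(x,t)$. Then $V=\beta^tU+\lambda$ for $t>T_1$, and on $X_1$
$$V(x,t)=\min\big\{\beta^tg(x)+\lambda\chi(x,t),\ M[V(\cdot,t+1)](x)\big\}. \tag{2}$$
The dual function $\Lambda(\lambda)=\sum_x\Phi_0(x)V(x,0)-\lambda\epsilon$ is concave. The next lemma adapts [1, §3.3].

**Lemma 3.1** *A feasible instance has an optimal policy. If $\lambda^*$ maximizes $\Lambda$, then every optimal policy satisfies $\lambda^*(P(Y>\Gamma)-\epsilon)=0$. At each $(x,t)$ with $t\le T_1$ that it reaches with positive probability, it uses only actions attaining the minimum in (2) for $\lambda^*$. Moreover, STOP is in EXPTIME.*

*Proof* Failure is certain after $T_1$. We may therefore truncate the problem at any later time $t'$, with terminal cost $\beta^{t'}U$. In terms of the probability masses that stop and continue at each $(x,t)$, this is a bounded linear program. Its value is attained and equals $\Lambda(\lambda^*)$ by duality. Every optimal policy thus satisfies
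$$\Lambda(\lambda^*)\le E[Y]+\lambda^*(P(Y>\Gamma)-\epsilon)\le E[Y]=\Lambda(\lambda^*).$$
Using a strictly worse action in (2) with positive probability would make the first inequality strict. Equality in the second is complementary slackness.

For STOP, take $t'=\max\{t,T_1\}+1$. The program has exponential size, and we test whether its value changes when continuation at $(x,t)$ is forbidden. □

### 3.3 Tuning the Multiplier

From here through §5, fix rational numbers $\Gamma>1$ and $\epsilon\in(0,1/38]$.

**Definition 3.1** Let $T\ge30$ be an integer. A *$T$-core* is a graph with designated *leaves* of degree one, together with transition probabilities as in §2 at all other vertices, which we call *interior*. One interior vertex is the *hub* $x_{\rm hub}$, and the others are *gates*. Two of the gates are the *trigger* $x_{\rm trg}$ and the *entrance* $x_{\rm in}$. We require that:

1. each interior $x$ has at least three adjacent leaves, and moves to each of them with the same probability $r_x\ge2/T$;
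2. the entrance goes to the hub or to a leaf with probability one;
3. $M(x_{\rm hub},x_{\rm hub})\ge1/2$, $M(x_{\rm in},x_{\rm hub})\ge2^{-T}$, and $M(x_{\rm hub},x_{\rm trg})\ge2^{-T}$.

We write $M^\circ$ for the restriction of $M$ to the interior.

**Proposition 3.1** *A $T$-core can be extended to an instance of RPCOS in time polynomial in its length and $\log T$. The instance is unweighted if the core is. It has $T_0(x)=T$ on the interior and $T_1=O(T)$, and stopping at time 0 never fails. There are functions $u_1,\dots,u_{T-1}$ on the interior, with $a_s=u_s(x_{\rm hub})$, such that:*

1. *$u_1(x_{\rm trg})=1$, and $u_s(x_{\rm trg})=0$ for $s\ge2$;*
2. *at every other gate, $u_1=0$ and $u_{s+1}=(M^\circ u_s)^+$;*
3. *$a_{s+1}=M^\circ u_s(x_{\rm hub})$, all $a_s\le0$, and $a_{T-1}=0$;*
4. *if $x\ne x_{\rm trg}$ is a gate adjacent to the hub and $1\le s\le T-3$, then $M^\circ u_s(x)$ dictates the decision at $(x,T-s-1)$.*

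The essential point is the condition $a_{T-1}=0$. It forces the hub to carry a negative value that exactly offsets the later activity of the gates.

*Proof* **Construction.** Put $\sigma=(\Gamma-1)/15$ and $\gamma=\Gamma-\sigma$. Then $\sigma/\gamma<1/14$ and $\gamma-4\sigma>1$. Choose a rational $\beta$ with
$$\gamma\beta^{T+1/2}\le\Gamma<\gamma\beta^{T+1}.$$
The admissible interval has length $\Omega(T^{-2})$, so $O(\log T)$ digits suffice. We have $T_1=O(T)$ and
$$\beta^T\le\tfrac{15}{14},\qquad 1-\beta^{-1}\le\log\beta\le\tfrac1{14T},\qquad q:=\gamma(1-\beta^{-1})\le\sigma/T.$$
In particular, all row sums of $\beta M^\circ$ are less than 1. Write $r=r_{x_{\rm trg}}$ and set
$$\bar\alpha=r\sigma(\beta-1)/4,\qquad \delta=M(x_{\rm hub},x_{\rm trg})\,\bar\alpha/2.$$
Let $g=\gamma$ on the core, with these exceptions:

- the hub has $g=\gamma+\delta$;
- one leaf of each interior $x\ne x_{\rm trg}$ has $g=\gamma-q/r_x$;
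- one leaf of the trigger has $g=\gamma-q/r-3\sigma$, and another has $g=\gamma+2\sigma$.

Since $\gamma+\delta\le\gamma\sqrt\beta$, all interior vertices have $T_0=T$. Stopping where $g=\gamma+2\sigma$ always fails.

Outside the core, add a vertex $x_{\rm aux}$ with $g=\gamma$ and $p=19/20$. Give it 19 equally likely leaves: one with $g=\gamma-4\sigma$, one with $g=\gamma+2\sigma$, and 17 with $g=\gamma$. Finally, join every leaf to a single new target, and give it $p=\nu:=(\beta-1)/(2+2\sigma)$. We continue to call these vertices leaves. Let $\Phi_0$ put mass $19\epsilon$ on each of $x_{\rm in}$ and $x_{\rm aux}$, and the rest on a leaf with $g=\gamma$.

We consider multipliers $\lambda=\ell\beta^T$ for which
$$\alpha:=\beta r(\sigma-\ell)-\beta M(x_{\rm trg},x_{\rm hub})\delta\ \in[0,\bar\alpha]. \tag{3}$$
They satisfy $0\le r(\sigma-\ell)\le2\bar\alpha$. Hence $3\sigma/4\le\ell\le\sigma$ and $0<\lambda<2\sigma$.

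**Leaves.** Since $\beta(1-\nu)>1$, equation (1) forces $U=g$ at a leaf. Also $\nu(\beta+\lambda)<\beta-1$, so
$$(1-\nu)\big(\beta^{t+1}g(x)+\lambda\chi(x,t+1)\big)>\beta^tg(x)+\lambda\chi(x,t). \tag{4}$$
By backward induction, stopping is strictly optimal at each leaf at all times.

Define $G_s=\gamma-\beta^{s-T}V(\cdot,T-s)$, allowing negative $s$. By (2), $G_{s+1}(x)$ is the larger of a stopping term and the continuation term $\beta(MG_s(x)-q)$. The stopping term is at most $\gamma-g(x)$, with equality if stopping does not fail. On the interior, substituting the values at the leaves turns the continuation term into $\beta(M^\circ G_s+f_s)$, where
$$\begin{array}{lll}
s\ge0:& f_s(x_{\rm trg})=r(\sigma-\ell\beta^s),& f_s(x)=0\ \text{ otherwise};\\[2pt]
s<0:& f_s(x_{\rm trg})\le r(\sigma-2\ell\beta^s),& f_s(x)\le-2r_x\ell\beta^s\ \text{ otherwise}.
\end{array}\tag{5}$$

**Times $t\ge T$.** Let $T'>T$ be the first time with $\beta^{T'}(\gamma-4\sigma)>\Gamma$. From then on, every stop in $X_1$ fails. The target can be reached only through a leaf, so $V(\cdot,T')=\beta^{T'}U+\lambda$ on $X_1$. Moreover, $\beta^{T'-T}<1.4\beta^2<3/2$, and therefore $\ell\beta^s\ge\sigma/2$ for $s\ge T-T'$.

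Let $\mu$ be the maximum of $\gamma-U$ on the interior, attained at $x$. If $\mu>0$, then (1) gives $\mu\le\beta((1-3r_x)\mu+r_x\sigma)$, which implies $\mu\le\sigma/2$. Thus $G_{T-T'}\le0$ on the interior. By (5), $G_s\le0$ there for all $T-T'\le s\le0$. Since $f_{-1}(x_{\rm hub})\le-2\sigma/T<-\delta$, we conclude that
$$G_0=0\ \text{ at the gates},\qquad G_0(x_{\rm hub})=-\delta.$$

**Times $t<T$.** By (3), $G_1$ equals $\alpha$ at the trigger and 0 at the other gates. For $s\ge1$,
$$f_s(x_{\rm trg})\le r(\sigma-\ell)-r\ell(\beta-1)\le2\bar\alpha-3\bar\alpha=-\bar\alpha.$$
Induction gives $G_s\le\bar\alpha$ on the interior, and $G_s(x_{\rm trg})=0$ for $s\ge2$. At the other gates $G_{s+1}=(\beta M^\circ G_s)^+$. At the hub the continuation term is at least $-\beta M(x_{\rm hub},x_{\rm hub})\delta>-\delta$. So continuing is strictly optimal there, and $G_{s+1}=\beta M^\circ G_s$.

All these values are continuous and nondecreasing in $\alpha$. Put $F(\alpha)=G_{T-1}(x_{\rm hub})$. When $\alpha=0$ all gates stay at zero, so $F(0)<0$. When $\alpha=\bar\alpha$, the choice of $\delta$ gives $G_2(x_{\rm hub})>0$, so $F(\bar\alpha)>0$. Counting only the contribution that passes from the trigger to the hub and stays there, we see that $F$ has slope at least $4^{-T}$. Let $\alpha^*\in(0,\bar\alpha)$ be its zero, and let $\lambda^*$ be the corresponding multiplier.

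**The constraint selects $\lambda^*$.** For $0\le s<T$,
$$MG_s(x_{\rm aux})\ge(4\sigma-2\sigma-\tfrac{15}{14}\sigma)/20>q.$$
On the other hand, $G_{-1}(x_{\rm aux})\le4\sigma$, and 18 of its leaves fail at time $T+1$. Hence
$$MG_{-1}(x_{\rm aux})\le(4\sigma+4\sigma-2\sigma-18\sigma/2)/20<0.$$
It is thus strictly optimal to continue at $x_{\rm aux}$ before time $T$ and to stop at $T$. The resulting failure probability, which is also the slope of $V(x_{\rm aux},0)$ in $\lambda$, is $(1-20^{-T})/19$. On the range (3) we obtain
$$\Lambda(\lambda)=\text{const}-\epsilon20^{-T}\lambda-19\epsilon\beta M(x_{\rm in},x_{\rm hub})F(\alpha)^+.$$
Here $d\alpha/d\lambda=-r\beta^{1-T}\le-2^{-T}$. Just above $\lambda^*$ the slope of $\Lambda$ is negative. Just below $\lambda^*$ it is at least $\epsilon(19\cdot16^{-T}-20^{-T})>0$. By concavity, $\lambda^*$ is the global maximizer.

By Lemma 3.1, every optimal policy fails with probability exactly $\epsilon$. Walks starting at $x_{\rm aux}$ contribute only $\epsilon(1-20^{-T})$. The policy must therefore continue from $(x_{\rm in},0)$ with positive probability. It then reaches the hub at time 1, and each adjacent gate at each time $2,\dots,T$, with positive probability.

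Set $u_s=\beta^{1-s}G_s/\alpha^*$. Because $a_{s+1}\ge M(x_{\rm hub},x_{\rm hub})a_s$ and $a_{T-1}=0$, no $a_s$ is positive. Properties 1–3 follow, and Lemma 3.1 gives property 4. □

Note that $u_s(x_{\rm in})=0$ for all $s$, since $a_s\le0$.

## 4 Lower Bounds on Unweighted Graphs

We pass from circuits to graphs through the following perturbed iteration.

**Definition 4.1** An *$(h,\xi)$-trajectory* of a matrix $S$ is a sequence of nonnegative vectors with $\|x_0-(1,0,\dots,0)\|\le\xi$ and
$$x_{s+1}=\tilde x_s^{\,+},\qquad \tilde x_s=x_s+h(Sx_s+e_s),\qquad \|e_s\|\le\xi\max_{j\le s}\|x_j\|.$$

### 4.1 From Symmetric Matrices to Graphs

**Lemma 4.1** *Let $S$ be a rational symmetric $n\times n$ matrix, let $\xi\in(0,1)$ be rational, and let $N\ge1$ be given in binary. In polynomial time one can construct an unweighted instance with distinguished vertices $1,\dots,n$, a rational $h\in(0,\xi]$, and an integer $t_0\le\min_iT_0(i)$, with the following property. For some $(h,\xi)$-trajectory of $S$, the number $\tilde x_s(i)$ dictates the decision at $(i,t_0-s)$ for all $i$ and all $0\le s\le(N+1)/h$.*

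*Proof* By rescaling $S$, $\xi$ and time, we may assume that $|S_{ij}|\le1$. All implied constants below are absolute. Put $\zeta=\xi/(Cn^2)$ for a sufficiently large absolute constant $C$, and $\rho=1-\zeta$. We will realize couplings proportional to $1+S_{ij}$ by paths, and the hub will cancel the added 1.

**Connectors.** We call the gates $1,\dots,n$ *nodes*. A *connector of length $l$* is a path of $l$ further gates, each with $p=1$ and three leaves. Each end of the path is attached to a node or to an extra leaf, so all its gates have degree five.

Define $P_{-1}=0$, $P_0=1$ and $P_{l+1}=5\rho P_l-P_{l-1}$. By induction, $3\le P_{l+1}/P_l\le5$ for $l\ge0$. The equations
$$5\rho f(j)=f(j-1)+f(j+1)\quad(1\le j\le l),\qquad f(0)=1,\quad f(l+1)=0 \tag{6}$$
have the solution $f(j)=P_{l-j}/P_l$. Its value at the near end is $f(1)=P_{l-1}/P_l\le1/3$, and at the far end it is $f(l)=1/P_l$.

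Let $\bar l$ be least with $P_{\bar l}\ge\zeta^{-2}$. A greedy expansion approximates any number in $[0,2\zeta]$ from below, within $\zeta^2$, by a sum $\sum_{l=2}^{\bar l}n_l/P_l$ with $n_l\in\{0,\dots,4\}$. For $i<j$, expand $\zeta(1+S_{ij})$ and join $i$ to $j$ by $n_l$ connectors of each length $l$. For $i=j$, expand half this number and attach both ends to $i$. Let $\Theta_{ij}$ be the sum of $1/P_l$ over connector ends at $i$ whose other end is at $j$. Then
$$0\le\zeta(1+S_{ij})-\Theta_{ij}\le2\zeta^2. \tag{7}$$
Add connectors ending at leaves until each node has exactly $4n+4$ connector ends of each length.

**The rest of the core.** Join the hub to all nodes, the trigger and the entrance. Join the trigger to node 1, and give each other node a leaf in its place. Give all these vertices three further leaves. All nodes now have the same degree $D$, and
$$D':=(4n+4)\sum_{l=2}^{\bar l}P_{l-1}/P_l\le D/3.$$
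The trigger and entrance have $p=1$. A node moves to each neighbor with probability $c$, and the hub does so with probability $\eta$, where
$$c=\frac{\zeta}{D-D'},\qquad \eta=\frac{\zeta^2}{1+(n+5)\zeta}.$$
Put $m=M(x_{\rm hub},x_{\rm hub})=1-(n+5)\eta$, $\mu=\rho/m$ and $h=c\zeta/\rho$. Then
$$1-cD+cD'=\rho,\quad cD/\rho\le2\zeta,\quad h\le\zeta^2,\quad \eta/m=\zeta(1-\mu),\quad 1-\mu\ge\zeta/2.$$
Let $s_0$ be least with $(3/4)^{s_0-2}\le h$, and set $T=s_0+\lceil(N+1)/h\rceil+\lceil\zeta^{-3}\rceil$. We have an unweighted $T$-core with $O(n^2\bar l^2)$ vertices. Apply Proposition 3.1 to it.

**Exact equations.** Among the gates, $u_2$ can be nonzero only at node 1, where it equals $c(1+a_1)^+$. This value is positive. Otherwise all gates would vanish for $s\ge2$, forcing $a_2=0$ and hence $a_1=-\eta/m>-1$, a contradiction.

For $s\ge2$, divide $u_s$ by $\rho^{s-2}u_2(1)$. Denote the resulting values on the nodes, connectors and hub by $x_s$, $y_s$ and $b_s$. Let $Qx$ be the connector values obtained by superposing the solutions of (6), with node values $x$ as boundary data. Then $Q\ge0$ and $\|Q\|\le1$. Set $z_s=y_s-Qx_s$.

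Connectors have nonnegative inputs, so their recursion is linear. Since $2/(5\rho)\le1/2$,
$$\|z_{s+1}\|\le\tfrac12\|z_s\|+\|x_{s+1}-x_s\|,\qquad\|z_2\|\le1. \tag{8}$$
At the nodes, $x_{s+1}=\tilde x_s^{\,+}$, where $\tilde x_s$ is a positive multiple of $M^\circ u_s$ and
$$\tilde x_s=x_s+\frac h\zeta(\Theta x_s+b_s\mathbf 1)+w_s,\qquad\|w_s\|\le2\zeta\|z_s\|. \tag{9}$$
Solving the hub equation backward from $b_{T-1}=0$ gives
$$-b_s/\zeta=(1-\mu)\sum_{j=0}^{T-2-s}\mu^j|x_{s+j}|_1. \tag{10}$$

**Estimates.** Let $R_s=\max_{2\le j\le s}\|x_j\|\ge1$. Since $y_2=0$, monotonicity of the connector recursion gives $y_s\le R_sQ\mathbf 1$. With $b_s\le0$ and (7), the node equation yields $R_{s+1}\le(1+2nh)R_s$.

We have $\bar\mu:=\mu(1+2nh)\le(1+\mu)/2$, so (10) gives $|b_s|\le2n\zeta R_s$. By (9),
$$\|x_{s+1}-x_s\|\le4nhR_s+2\zeta\|z_s\|.$$
Substituting this in (8), we find
$$\|z_s\|\le(3/4)^{s-2}+16nhR_s.$$
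Because $hs_0=O(\zeta)$, these bounds give $R_{s_0}\le2$ and $\|x_{s_0}-x_2\|=O(n\zeta)$. For $s\ge s_0$ they give
$$\|w_s\|\le34n\zeta hR_s,\qquad\|x_{s+1}-x_s\|\le5nhR_s.$$

Now let $s_0\le s\le s_0+(N+1)/h$. By (10) and the choice of $T$,
$$\big|\,b_s/\zeta+|x_s|_1\big|\le(1-\mu)\,5n^2hR_s\sum_{j\ge0}j\bar\mu^j+n\mu^{T-1-s}R_s=O(n^2\zeta)R_s.$$
Together with (7) and (9), this shows that $\tilde x_s=x_s+h(Sx_s+e_s)$ with $\|e_s\|=O(n^2\zeta)R_s$. Finally, $x_2=(1,0,\dots,0)$ and $R_s\le4\max_{s_0\le j\le s}\|x_j\|$. For large $C$, the sequence starting at $s_0$ is therefore an $(h,\xi)$-trajectory. Take $t_0=T-s_0-1$. □

### 4.2 From Circuits to Symmetric Matrices

A symmetric matrix can imitate one-way influence, provided that the influence has no cycles.

**Observation 4.1** *Let $\hat S$ be block lower triangular, with symmetric diagonal blocks, and let $0<\omega<1$. Let $l(i)\in\{0,1,\dots\}$ be the block containing coordinate $i$. Define $\Omega=\mathrm{diag}(\omega^{l(i)})$, and $S_{ij}=S_{ji}=\omega^{l(i)-l(j)}\hat S_{ij}$ for $l(i)\ge l(j)$. Then $\Omega^{-1}S\Omega-\hat S$ vanishes on and below the diagonal blocks. Its other entries have absolute value at most $\omega^2\max|\hat S_{ij}|$. Multiplication by $\Omega$ commutes with taking positive parts.*

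Iterating a circuit requires a cycle, which we orient with a clock. A *majority network* is an $n\times n$ matrix $W$ in which each row has one or three nonzero entries, all $\pm1$. From $b_0\in\{\pm1\}^n$ it generates $b_{j+1}=\mathrm{sign}(Wb_j)$.

**Lemma 4.2** *Given $W$, $b_0$, and $N\ge1$ in binary, one can construct in polynomial time a rational symmetric $S$ and a rational $\xi\in(0,1)$ with the following property. The matrix has coordinates labelled $(i,a)$, for $1\le i\le n$ and $a\in\{0,1,2\}$. For every $(h,\xi)$-trajectory with $h\le\xi$, and every $0\le j\le N$,*
$$\mathrm{sign}\ \tilde x_s(i,\,j\bmod3)=b_j(i)\qquad\text{at }s=\lfloor(j+\tfrac12)/h\rfloor.$$

*Proof* In this proof, $t=sh\in[0,N+1]$ denotes the time along a trajectory.

**The clock.** We need the signals
$$c_a(t)=1-24\big(\mathrm{dist}(t-a,3\mathbb Z)-\tfrac23\big)^+\quad(a=0,1,2),\qquad c_*(t)=(2-8t)^+.$$
The tent map $\Delta(y)=2y-4(y-\frac12)^+$ satisfies $\Delta^m(y)=2\,\mathrm{dist}(2^{m-1}y,\mathbb Z)$ on $[0,1]$. Apply this to $y=(t+3-a)/(3\cdot2^{m-1})$, with $m=O(\log N)$ large enough that $y\le1$. The four signals are then linear combinations of $J=O(\log N)$ functions of the form
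$$\phi_1=1,\qquad\phi_2=t,\qquad\phi_i=\Big(\sum_{l<i}C_{il}\phi_l\Big)^+.$$
Using $y^+=y+(-y)^+$ where necessary, we arrange that $\phi_i(0)=0$ for $i\ge2$. Choose $B\ge N+2$ that bounds the $\phi_i$, their Lipschitz constants, and the $\ell^1$ norms of all the coefficient vectors. All these numbers have polynomial length.

Set $\kappa=1/(130n)$, $L=100/\kappa$ and $\upsilon=\kappa/(10(3B)^{J+1})$. We specify a matrix $\hat S$ by writing out the system $\dot z=\hat Sz$. Its first $J$ rows are
$$\dot z_1=0,\qquad\dot z_2=z_1,\qquad\dot z_i=\upsilon^{-1}\Big(\sum_{l<i}C_{il}z_l-z_i\Big).$$

**The layers.** The remaining coordinates form three layers $(v^a,w^a)\in\mathbb R^{2n}$, indexed modulo 3. With $d^a=v^a-w^a$, their rows are
$$\begin{aligned}
\dot v^a&=L(c_a\mathbf 1-v^a-2w^a+I^a),\qquad \dot w^a=L(c_a\mathbf 1-w^a-2v^a-I^a),\\
I^a&=\kappa\big(Wd^{a-1}+W^{\top}d^{a+1}+1_{\{a=0\}}c_*b_0\big).
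\end{aligned}\tag{11}$$
In $\hat S$, each signal is replaced by the corresponding combination of $z_1,\dots,z_J$. The coordinate $(i,a)$ is $v^a_i$.

Treat each clock coordinate as a block, and the three layers together as the last block, which is symmetric. Obtain $S$ from Observation 4.1. For a trajectory of $S$, the vectors $z_s=\Omega^{-1}x_s$ satisfy
$$z_{s+1}=\big(z_s+h(\hat Sz_s+e'_s)\big)^+.$$
Choose $\omega$, and then $\xi\le\upsilon$, so small that $\|z_0-(1,0,\dots,0)\|\le\upsilon$, and that $\|e'_s\|\le\upsilon$ as long as $\max_{j\le s}\|z_j\|\le2B$. Polynomially many digits suffice.

**Error bounds.** While this norm bound holds, let $E_i$ be the largest deviation of the $i$th clock coordinate from $\phi_i$. Summation gives $E_1\le B\upsilon$ and $E_2\le2B^2\upsilon$. For $0<\varrho\le1$, the map $z\mapsto((1-\varrho)z+\varrho y)^+$ fixes $y^+$ and contracts by the factor $1-\varrho$. Taking $\varrho=h/\upsilon$ gives $E_i\le B\max_{l<i}E_l+2B\upsilon$ for $i\ge3$. Hence $E_i\le(3B)^i\upsilon$.

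We may thus use the exact signals in (11), with an error of at most $\kappa/10$ in each bracket multiplied by $L$. If all layer coordinates are at most $1.05$, then $\|I^a\|+\kappa/10\le0.05$. Since $c_a\le1$ and $h':=hL\le1/3$, they are still at most $1.05$ after the next step. By induction, all these bounds, including $\|z_s\|\le2B$, hold throughout.

**One pair.** Consider a pair $(v,w)=(v_i^a,w_i^a)$, with $d=v-w$ and input $I=I^a_i$. Let $\tilde v,\tilde w$ be its updates before positive parts are taken. The next value of $d$ is at least $\min\{\tilde v-\tilde w,\tilde v^+\}$, and
$$\tilde v-\tilde w\ge d+h'(d+2I-\kappa/5),\qquad \tilde v\ge d+h'(0.95-d)\ \text{ if }c_a=1.$$
From these inequalities and (11) we obtain three rules.

- *Erase.* While $c_a\le-1$, both coordinates decrease by at least $0.95h'$ per step until they vanish. This takes time less than $0.02$.
- *Write.* While $I\ge0.7\kappa$, the bound $d\ge-\kappa/5$ is preserved. If this bound holds and also $c_a=1$, then $d$ increases by at least $h'\kappa$ per step until $d\ge0.9$. This takes time less than $0.02$.
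- *Hold.* While $c_a=1$, the bound $d\ge0.9$ is preserved whatever the sign of $I$. In this state $\tilde v>0$ and $\tilde w\le w-0.7h'$, so $\tilde w<0$ after time $0.02$.

The mirror images of the last two rules apply to negative inputs. We say that layer $a$ *holds* $b$ if $b(i)d^a_i\ge0.9$ for all $i$.

**The schedule.** We claim that layer $j$ holds $b_j$ for $t\in[j+\frac18,j+\frac23]$. On $[0,\frac18]$, layers 1 and 2 are being erased and remain at most $\upsilon$, while $c_*\ge1$. Thus $b_0(i)I^0_i\ge0.7\kappa$ there. Since $c_0=1$ on $[0,\frac23]$, the claim follows for $j=0$.

Suppose it holds for some $j<N$. We have $c_{j+1}\le-1$ on $[j,j+\frac14]$ and $c_{j+2}\le-1$ on $[j,j+1]$. Hence layer $j+1$ is zero at the start of $[j+\frac18,j+\frac23]$, and layer $j+2$ is zero throughout that interval. There $I^{j+1}=\kappa Wd^j$, whose entries have the signs $b_{j+1}$ and magnitude at least $\kappa(2\cdot0.9-1.05)>0.7\kappa$. Since $c_{j+1}=1$ on $[j+\frac13,j+\frac53]$, layer $j+1$ acquires $b_{j+1}$ by time $j+\frac12$ and holds it until $j+\frac53$.

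This proves the claim, and the hold rule gives the asserted signs. □

### 4.3 Consequences for Optimal Policies

**Theorem 4.1** *Fix rational numbers $\Gamma>1$ and $\epsilon\in(0,1/38]$. Consider unweighted instances of RPCOS with these parameters in which stopping at time 0 never fails.*

1. *For every $m$ there is an instance of length $m^{O(1)}$, with a vertex $x$, such that every optimal policy alternates at least $2^m$ times between $A(x,t)=0$ and $A(x,t)=1$. The alternation occurs at times $t\le T_0(x)$ when $x$ is reached with positive probability.*
2. *STOP is PSPACE-hard, even when all optimal policies reach the queried point with positive probability and make the same deterministic decision there.*
3. *Suppose that every such instance has an optimal policy whose set $\{(x,t):t\le T_1,\ A(x,t)=1\}$ is recognized by a Boolean circuit of size polynomial in the length of the instance. Then PSPACE $\subseteq$ P/poly.*

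*Proof* Lemmas 4.2 and 4.1 convert $(W,b_0,N)$ into an instance in polynomial time. For each $j\le N$, the bit $b_j(i)$ dictates the decision at vertex $(i,j\bmod3)$ and time $t_0-\lfloor(j+\frac12)/h\rfloor$.

For part 1, take $W=(-1)$ and $N=3\cdot2^m$. The bits $b_0,b_3,b_6,\dots$ alternate and are all read at the same vertex.

For parts 2 and 3, fix a machine deciding a PSPACE-complete language in polynomial space. On words of length $n$ it halts in fewer than $2^P$ steps, where $P$ is polynomial in $n$. Consider a circuit acting on a word $w$, a $P$-bit counter and a machine configuration. If the counter is zero, the circuit loads the initial configuration for $w$. Otherwise it performs one machine step, leaving halted configurations unchanged. It then increments the counter, carrying into $w$. Starting from zero, the configuration after $2^P(w+1)$ iterations shows whether $w$ is accepted.

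Add constant wires and express AND and OR as majorities. Insert copying gates to arrange the circuit in layers, of total depth $D$, and identify the outputs with the inputs. This gives a majority network of polynomial size that performs one iteration every $D$ steps. Take $N=D2^{P+n}$.

We obtain a single instance, constructible in time polynomial in $n$. Membership of any word of length $n$ is determined by the common decision of all optimal policies at a point computable in polynomial time. This proves part 2. A polynomial-size circuit for any one of these policies would decide all words of length $n$, which proves part 3. □

For the expected cost, the circuits in part 3 do exist under the same feasibility assumption. By [1, Theorem 4.1], they need only compare $t$ with $T_0(x)$ and two stored switching-times.

## 5 Exact Complexity on Weighted Graphs

Edge weights remove the delays in the connectors. The only error introduced by the core is then a common shift, which can be cancelled exactly. Call a sequence a *$\xi$-orbit* of $(S,y_0)$ if
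$$y_{s+1}=S(y_s-e_s\mathbf 1)^+,\qquad0\le e_s\le\xi\|y_s\|.$$

**Lemma 5.1** *Given a rational symmetric $n\times n$ matrix $S$, a rational vector $y_0$, a rational $\xi\in(0,1)$, and $N$ in binary, one can construct in polynomial time a weighted instance with $T_1=O(N+\log(n/\xi))$ and an integer $t_0$. For some $\xi$-orbit, $y_s(i)-e_s$ dictates the decision at $(i,t_0-s)$ for all $i$ and $0\le s\le N$.*

*Proof* By homogeneity, assume that all entries of $S$ and $y_0$ lie in $[-1,1]$. Extend $S$ symmetrically to the trigger by $S(i,x_{\rm trg})=y_0(i)$ and $S(x_{\rm trg},x_{\rm trg})=0$. Put $\eta=\xi/(8(n+2))$.

Among these $n+1$ gates, let $M(x,y)=\eta(1+S_{xy})$. Each of them, and the entrance, moves to the hub with probability $1/2$. The hub stays in place with probability $1/2$ and moves to each gate with probability $\eta$. Each interior vertex divides its remaining probability, which is at least $1/4$, equally among three leaves. Detailed balance holds with mass 1 on each gate and $1/(2\eta)$ on the hub, so these probabilities come from edge weights.

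Apply Proposition 3.1 with $T=N+30+\lceil\log_2(1/\eta)\rceil$, and let $u_s$ denote the values on the gates. Then $a_{s+1}=a_s/2+\eta|u_s|_1$. At the gates $1,\dots,n$, the quantity that dictates the decision is therefore
$$\eta Su_s+a_{s+1}\mathbf 1.$$
Since $a_{s+1}\le0$, we have $|u_{s+1}|_1\le n\eta|u_s|_1\le|u_s|_1/4$. Solving backward from $a_{T-1}=0$ gives
$$0\le-a_s=\eta\sum_{j=s}^{T-2}2^{j-s+1}|u_j|_1\le4\eta|u_s|_1.$$
On the gates $1,\dots,n$, put $y_s=\eta^{-s}Su_{s+1}$ and $e_s=-\eta^{-s-1}a_{s+2}$. Then $u_{s+2}=\eta^{s+1}(y_s-e_s\mathbf 1)^+$ and $e_s\le4n\eta\|y_s\|$. This is the required orbit, with $t_0=T-2$. □

**Theorem 5.1** *For fixed rational $\Gamma>1$ and $\epsilon\in(0,1/38]$, STOP on weighted instances is EXPTIME-complete. There is no $c\in(0,1)$ for which a deterministic multitape Turing machine solves it in time $T_1^{1-c}$ times a polynomial in the input length.*

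*Proof* The upper bound is in Lemma 3.1. For the lower bounds we simulate $N$ steps of a machine with finitely many binary stacks. Each state inspects the top bit of one stack. Depending on that bit, the machine changes state and may push or pop. The accepting state is absorbing. Such machines simulate multitape Turing machines with constant slowdown.

**One machine step.** Encode a stack $b_1b_2\dots$, padded with zeros, by $\sum_l2b_l3^{-l}$. A configuration is a vector $c$ listing these numbers and the indicators $c_i$ of the states. The linear form $c_0=\sum_ic_i$, summed over states, equals 1. The rule for state $i$ and bit $b$ therefore acts by a linear map $B_{ib}$. If $c_{\rm st}$ is the stack inspected in state $i$, then
$$w_{ib}(c)=18(c_i-c_0)+9(2b-1)(2c_{\rm st}-c_0)$$
is at least 3 when this rule applies, and at most $-3$ otherwise.

Let $Ec$ list all the forms $w_{ib}(c)\pm c_l$, where $l$ ranges over the coordinates of $c$, together with the *output* $4c_{\rm accept}-2c_0$. Then $\|Ec\|\le28$. For $0\le e\le1$,
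$$\tfrac12\big[(w_{ib}+c_l-e)^+-(w_{ib}-c_l-e)^+\big]$$
equals $c_l$ if the rule applies, and 0 otherwise. Form these differences, apply $B_{ib}$, sum over the rules, and apply $E$. This defines a matrix $R$. The vectors $v_s=Ec$ of successive configurations satisfy
$$R(v_s-e\mathbf 1)^+=v_{s+1}\qquad\text{for all }0\le e\le1. \tag{12}$$

**The clock.** Choose $m=O(\log N)$ with $N+3m+3\le3\cdot2^{m-1}$, and put
$$p_i(s)=\Delta^i\Big(\frac{s-i+3m+3}{3\cdot2^{m-1}}\Big),\qquad0\le i\le m+2.$$
For $i\ge m$, this equals 0 if $s\equiv i\pmod3$ and $2/3$ otherwise. List $1,p_0,p_0-\frac12,p_1,p_1-\frac12,\dots$ as a vector $k_s$ of length $J=2m+7$. The function $p_0$ is affine in $s$, and $p_{i+1}(s+1)=\Delta(p_i(s))$. Hence $k_{s+1}=Ck_s^+$ for a lower triangular $C$ with diagonal entries in $\{0,1\}$ and $\|C\|\le7$.

Let $\hat S$ act by $C$ on the clock. Append three layers of the dimension of $R$, indexed modulo 3, and put $H=30+112\|R^\top\|$. The rows of layer $a$ are
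$$R\,(\text{layer }a-1)+R^\top(\text{layer }a+1)-Hp_{i(a)}\mathbf 1,$$
where $i(a)\in\{m,m+1,m+2\}$ is congruent to $a-1$. The layers together form a symmetric block.

Put $\upsilon=1/(4H(8N)^{J+1})$. Apply Observation 4.1, with $\omega$ so small that $K=\Omega^{-1}S\Omega-\hat S$ has norm at most $\upsilon/28$. The rows of $K$ in the layers vanish. Set $\xi=\upsilon/(2H\|\Omega^{-1}\|)$ and $y_0=\Omega(k_0,v_0,-\mathbf 1,-\mathbf 1)$.

**Exact simulation.** For any $\xi$-orbit and any $s\le N$, we claim that $z_s=\Omega^{-1}y_s$ has these properties:

1. its clock part is within $1/(4H)$ of $k_s$;
2. layer $s$ equals $v_s-f\mathbf 1$ for some $f\in[0,\frac12]$;
3. the other layers have entries in $[-2H,-1]$.

They hold at $s=0$. Assume them through step $s<N$. Then $\|y_s\|\le2H$, so the shift $e_s\Omega^{-1}\mathbf 1$ has entries in $[0,\upsilon]$. This shift is constant on the layers. After subtracting it and taking positive parts, only the clock and layer $s$ survive, with norm at most 28.

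By (12), layer $s+1$ receives exactly $v_{s+1}$, minus a common clock term in $[0,\frac12]$. Each other layer receives a vector of norm at most $H/4$, minus a clock term in $[H/2,H]$. This gives properties 2 and 3.

The vector $\varepsilon_s$ of absolute clock errors satisfies $\varepsilon_{s+1}\le|C|\varepsilon_s+8\upsilon\mathbf 1$, where $|C|$ is taken entrywise. This matrix is at most the identity plus a strictly lower triangular matrix of norm at most 7. Its first $N$ powers therefore have norm at most $(8N)^J$. Thus $\|\varepsilon_{s+1}\|\le\upsilon(8N)^{J+1}$, which is property 1.

It follows that the output coordinate of $y_N-e_N\mathbf 1$ in layer $N$ is positive if the machine has accepted, and negative otherwise. Lemma 5.1 now gives EXPTIME-hardness, since EXPTIME is closed under complement.

For a language decidable in time $2^n$, the instance has polynomial length and $T_1=O(2^n)$. The excluded running time would decide every such language in time $2^{(1-c)n}n^{O(1)}$, contrary to the time hierarchy theorem. □

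## 6 An Example

Dividing (2) by $\beta^t$ replaces the multiplier by $\lambda\beta^{-t}$. The effective price of failure thus falls with time, and a risk that is declined early may be accepted later. The trigger of §3.3 uses this effect, which is already visible on three vertices.

*Example 6.1* Take the unweighted path with consecutive vertices $o,x,y$, where $o$ is the target. Start at $x$, and let
$$p(x)=\tfrac45,\quad p(y)=\tfrac1{10},\quad\beta=\tfrac54,\quad g(x)=8,\quad g(y)=9,\quad\Gamma=10,\quad0<\epsilon<\tfrac12.$$
Then $T_0(x)=1$ and $T_1=10$. For $\lambda\le3$, inequality (4) holds at $y$ with $\nu=1/10$, so stopping there is optimal.

Continuing from $(x,t)$ until the walk leaves $x$ has expected cost $\frac{20}3\beta^t$. For $t\le10$, it fails with probability $R_t=\frac12(1+5^{t-10})$. For $t\ge2$, this is cheaper than stopping and no more likely to fail.

Take $\lambda=4/(3R_0)$. Continuing is strictly better at $t=1$, since $\frac{25}3+\lambda R_1<10$. The two actions tie at $t=0$. The penalized minimizer that meets the constraint with equality is optimal, and it shows that $\lambda$ maximizes $\Lambda$. By Lemma 3.1, every optimal policy has
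$$A(x,0)=1-\epsilon/R_0>0,\qquad A(x,1)=0.$$
Hence no optimal policy is piecewise-monotonic.

## 7 Conclusions

The Lagrangian method of [1] extends to risk-averse exponential utility, but its description of optimal policies by a few switching-times does not. Unless PSPACE $\subseteq$ P/poly, no other description of polynomial size with polynomial-time evaluation can replace it, even for the original class of walks.

Three questions remain. First, for unweighted graphs we place STOP only between PSPACE and EXPTIME, because our connectors are not exact enough for the stack simulation. Second, the decisive points in our instances have extremely small probabilities and value gaps, so we obtain no lower bound for approximately optimal policies. Third, the construction needs $\beta>1$, and we do not know whether similar bounds hold for risk-seeking or discounted objectives.
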